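\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{dsfont}
\usepackage{natbib}
\usepackage[margin=1.5in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Exact Sequential Tests of Composite Hypotheses Using Equilibrium Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online experiments are monitored continuously, and nearly all of their null hypotheses contain nuisance parameters. Wald's remedy is to integrate these out against a prior and reject once the resulting Bayes factor exceeds $1/\alpha$. In general this bounds the type I error only on average over the prior.

We show that, under a continuity condition, the prior can always be chosen so that the error is at most $\alpha$ at every point of the null, over an unlimited horizon. The resulting test is nearly the fastest possible: under the mixture alternative, any test of level $\alpha'$ stops before it with probability at most $\alpha'/\alpha$. A randomized test with these two properties exists for every null hypothesis whatsoever. For i.i.d.\ data and alternatives separated from the null, these tests minimize the expected sample size up to an additive constant that does not depend on $\alpha$. In large experiments with a regular parametric model, the exact test is asymptotically equivalent to the normal mixture test computed from an efficient estimator and its standard error. Applications include conversion rates, the Behrens--Fisher problem and the Area Under the Curve (AUC).
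\end{abstract}

\section{Introduction}

An analyst running an A/B test wants to watch the results arrive and stop as soon as they are convincing. The mixture sequential probability ratio test (mSPRT) permits this when the null hypothesis is a single distribution, which in practice it almost never is. The statement that two variants perform equally well leaves open the baseline rate, the variances, or the whole shape of the outcome distribution.

\cite{fellows2017} considers two responses. One is to apply a normal mSPRT to an estimator and its standard error, which is convenient but only approximately valid. The other is Wald's weighted likelihood ratio, which integrates the nuisance parameters against a prior $h$. Its guarantee holds at all sample sizes, but only for the error averaged over $h$, and the true distribution of the nuisance parameters is unknown.

We prove that the true distribution is not needed. There is a prior for which Wald's averaged guarantee holds at each parameter value separately, with the threshold $1/\alpha$ unchanged. No invariance, convexity or independence is required. The resulting test is close to optimal among all valid tests, and in large regular experiments it agrees with the approximate one.

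Section 2 reviews weighted likelihood ratio tests and defines equilibrium priors. Section 3 proves that these priors exist, bounds the stopping time of the test, treats arbitrary null hypotheses and finds the large scale limit. Section 4 gives a simulation method for calibrating the test. Section 5 applies the results to binary, numeric and ordinal outcomes.

\section{Preliminaries: Weighted Likelihood Ratio Tests}

Let $X_1,X_2,\ldots$ be observations, possibly dependent, and write $X^n=(X_1,\ldots,X_n)$. The null hypothesis is a family of laws $\{P_\theta:\theta\in\Theta\}$. The alternative is one law $Q$, typically a mixture $\int Q_\vartheta\, g(d\vartheta)$ chosen by the analyst. We identify a test with the stopping time $\tau\in\{n_0,n_0+1,\ldots,\infty\}$ at which it rejects, where the first look $n_0$ is usually 1. A randomized test uses randomness independent of the data and of other tests. A test has level $\alpha\in(0,1)$ if $P_\theta(\tau<\infty)\le\alpha$ for all $\theta\in\Theta$. We call a test exact when this holds without approximation.

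Except in Theorem \ref{the:general} and Corollary \ref{cor:delay}, we assume that $X^n$ has densities $p_\theta(x^n)$ and $q(x^n)$ with respect to a $\sigma$-finite measure $\mu_n$. For a measure $h$ on $\Theta$ put $P_h=\int P_\theta\,h(d\theta)$ and $p_h=\int p_\theta\,h(d\theta)$. The weighted likelihood ratio of \cite{wald1945} and its test are
$$
\Psi_n^h=\frac{q(X^n)}{p_h(X^n)},\qquad \tau_h=\inf\{n\ge n_0:\ \alpha\, q(X^n)>p_h(X^n)\}.
$$
For a simple null this is the mSPRT \citep{robbins1970}. In general we have only
\begin{equation}\label{eq:avg}
\int P_\theta(\tau_h<\infty)\,h(d\theta)=\sum_n\int_{\{\tau_h=n\}}p_h\,d\mu_n\le\alpha\sum_nQ(\tau_h=n)\le\alpha .
\end{equation}

\citet[Chapter 4]{wald1947} sought weight functions that control the largest error, and found them in symmetric problems such as the $t$-test. Uniform control is also known for hypotheses with a least favorable pair \citep{huber1965}, and for right Haar priors under group invariance \citep{hendriksen2021,perez2024}. Its failure for general priors is a standard objection to optional stopping with Bayes factors \citep{deheide2021}.

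Recent work on general nulls has concentrated on e-processes, which are nonnegative processes with null expectation at most one at every stopping time. For one sample size or stopping rule fixed in advance, the reverse information projection gives an optimal denominator \citep{grunwald2024,larsson2025}, but these ratios need not form an e-process as $n$ varies. Universal inference \citep{wasserman2020} replaces $p_h$ by $\sup_\theta p_\theta$. It is always valid, but typically loses a factor $n^{k/2}$ with $k$ nuisance parameters \citep{hao2024}. \cite{koning2026} match a given test at one planned horizon. An e-process that must compete at all horizons can be forced to pay an iterated logarithm price \citep{corenflos2026}. Tests built on estimators have asymptotic guarantees \citep{bibaut2022,waudby2024}.

We return to Wald's statistic and allow the prior to depend on $\alpha$.

\begin{definition}\label{def:eq}
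A probability measure $h$ on $\Theta$ is an equilibrium prior for $Q$ at level $\alpha$ if $P_\theta(\tau_h<\infty)\le\alpha$ for every $\theta\in\Theta$.
\end{definition}

\begin{definition}\label{def:cont}
A hypothesis is continuous if $\Theta$ is a locally compact separable metric space and, for each $n\ge n_0$ and $\mu_n$-almost every $x^n$, the function $\theta\mapsto p_\theta(x^n)$ is continuous and vanishes at infinity.
\end{definition}

The requirement at infinity is void when $\Theta$ is compact. We set all densities to zero on the exceptional null sets. By Scheff\'e's lemma, the law of $X^n$ is then continuous in $\theta$ in total variation.

\section{Equilibrium Priors}

The proof of our first result is the fixed point argument behind the minimax inequality of \cite{fan1972} and the neutral measures of \cite{levin1976}. Its closest statistical relatives are \cite{muller2016} and \cite{duanmu2023}, who use fixed points to obtain priors whose credible sets have frequentist coverage. We are not aware of an earlier application to Wald's test.

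\begin{theorem}\label{the:exist}
If the null hypothesis is continuous, then for every alternative $Q$ and every $\alpha\in(0,1)$ there is an equilibrium prior.
\end{theorem}
\textbf{Proof:}
Let $\mathcal H$ be the set of measures on $\Theta$ of mass at most one. In the vague topology $\mathcal H$ is compact and metrizable, and each map $h\mapsto p_h(x^n)$ is continuous. Suppose $h_i\to h$. On a path with $\tau_h<\infty$ the strict inequality $\alpha q>p_h$ holds at some $n$, so $\tau_{h_i}<\infty$ for all large $i$. By Fatou's lemma, $h\mapsto P_\theta(\tau_h<\infty)$ is lower semicontinuous. Hence the sets
$$
O_\theta=\{h\in\mathcal H: P_\theta(\tau_h<\infty)>\alpha\}
$$
are open.

Suppose that they cover $\mathcal H$. Choose a finite subcover $O_{\theta_1},\ldots,O_{\theta_G}$, and continuous functions $\chi_j\ge0$ that sum to one, with $\chi_j=0$ outside $O_{\theta_j}$. The map
$$
h\mapsto\sum_j\chi_j(h)\,\delta_{\theta_j}
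$$
sends the simplex of priors on $\{\theta_1,\ldots,\theta_G\}$ continuously into itself. By Brouwer's theorem it has a fixed point $h$. Every atom $\theta_j$ of this $h$ has $\chi_j(h)>0$, and therefore $P_{\theta_j}(\tau_h<\infty)>\alpha$. This contradicts (\ref{eq:avg}).

So some $h\in\mathcal H$ lies in no $O_\theta$. If its mass is less than one, place the missing mass anywhere. This increases $p_h$ and can only remove rejections.
$\blacksquare$

The dependence on $\alpha$ cannot be removed in general. Let $Q$ emit only ones. Let $P_j$ emit $j$ ones followed by zeros with probability $2^{-j}$, and only zeros otherwise, for $j=1,2,\ldots,\infty$. This null is compact and continuous. Fix any prior $h$ and put $\epsilon_j=h\{j\le i<\infty\}$. Under $P_j$ we have $\Psi^h_j\ge2^j/\epsilon_j$ with probability $2^{-j}$, and $\epsilon_j\to0$. Thus the ratio of the worst type I error to $\alpha$ is unbounded as $\alpha$ varies. In this example no $\Psi^h$ is an e-process, even after division by a constant.

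Wald's original procedure has a weight function on each hypothesis and may accept either one. To treat it we need a standard fact.

\begin{lemma}\label{lem:tests}
Consider a continuous, identifiable family of i.i.d.\ laws. If $C\subset\Theta$ is compact, $F\subset\Theta$ is closed and $C\cap F=\emptyset$, then there are fixed-sample tests of $C$ against $F$ with both errors uniformly at most $e^{-cn}$, for some $c>0$ and all large $n$.
\end{lemma}
\textbf{Proof:}
We work with events determined by $n_0$ observations. By Dini's theorem there is an event $E$ with $\mu_{n_0}(E)<\infty$ and $P_\theta(E)>3/4$ on $C$. For the same reason, when the compact set $D$ is large enough, the event
$$
A=\Big\{x\in E:\ \sup_{\theta\notin D}p_\theta(x)\le\frac1{4\mu_{n_0}(E)}\Big\}
$$
has $P_\theta(A)>3/4$ on $C$. It has $P_\theta(A)\le1/4$ outside $D$. Each pair in the compact set $C\times(F\cap D)$ gives different probabilities to some event, as do all nearby pairs. So there are finitely many events and a $\delta>0$ such that every pair in $C\times F$ differs by at least $\delta$ on one of them. Apply Hoeffding's inequality to their frequencies over disjoint blocks.
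$\blacksquare$

\begin{theorem}\label{the:two}
Let $\Theta_1,\Theta_2$ be compact continuous hypotheses and $\alpha_1,\alpha_2\in(0,1)$. There are priors $g_1,g_2$ on them such that the test which stops when $p_{g_2}/p_{g_1}$ leaves $[\alpha_2,1/\alpha_1]$, and accepts the favored hypothesis, errs with probability at most $\alpha_i$ at every $\theta\in\Theta_i$, for $i=1,2$.

If the data are i.i.d.\ with positive densities, and distinct points of the disjoint union of $\Theta_1$ and $\Theta_2$ give distinct laws, then the sample size has exponential tails at every $\theta$.
\end{theorem}
\textbf{Proof:}
Let $E_1$ be the event that $\alpha_1p_{g_2}>p_{g_1}$ at some look, and $E_2$ the event that $\alpha_2p_{g_1}>p_{g_2}$ at some look. For $\theta\in\Theta_i$ the set $O_\theta=\{(g_1,g_2):P_\theta(E_i)>\alpha_i\}$ is open, as before. Suppose these sets cover the compact space of pairs of priors. Take a finite subcover that includes an index from each $\Theta_i$, and a subordinate partition of unity $(\chi_\theta)$. The map
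$$
g_i\mapsto\frac{g_i+\sum_{\theta\in\Theta_i}\chi_\theta(g_1,g_2)\,\delta_\theta}{1+\sum_{\theta\in\Theta_i}\chi_\theta(g_1,g_2)},\qquad i=1,2,
$$
has a fixed point among pairs supported on the chosen indices. There the sum in the denominator is positive for some $i$, and $g_i$ is proportional to $\sum_{\theta\in\Theta_i}\chi_\theta\delta_\theta$. Hence $P_{g_i}(E_i)>\alpha_i$, contradicting (\ref{eq:avg}). A pair outside every $O_\theta$ proves the first claim.

For the second we adapt the argument of \cite{stein1946}. Lemma \ref{lem:tests} gives an event $A$, determined by $l$ observations, with probability at least $3/4$ on $\Theta_1$ and at most $\alpha_1\alpha_2/4$ on $\Theta_2$. Suppose the test is still running, with posteriors $g_1',g_2'$. The next $l$ observations multiply the ratio by $p_{g_2'}/p_{g_1'}$, and the test ends if this factor is below $\alpha_1\alpha_2$. We have
$$
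P_{g_1'}\big(p_{g_2'}/p_{g_1'}\ge\alpha_1\alpha_2\big)\le P_{g_1'}(A^c)+\frac{P_{g_2'}(A)}{\alpha_1\alpha_2}\le\frac12 .
$$
The laws of $l$ observations under $\Theta_1$ form a compact set in total variation, and each is absolutely continuous with respect to their law under $P_\theta$. They are therefore uniformly so. Thus, under $P_\theta$, each block of $l$ observations ends the test with conditional probability bounded away from zero.
$\blacksquare$

We return to tests that stop only to reject. One might fear that an equilibrium prior obtains validity by giving up power. A change of measure, in the spirit of the competitive optimality of \cite{bell1980}, shows that no prior can give up much.

\begin{theorem}\label{the:fast}
Let $h$ be a probability measure on $\Theta$ and $\tau=\tau_h$. For every $\alpha'$ and every test $\tau'$ of level $\alpha'$,
\begin{equation}\label{eq:fast}
Q(\tau'<\tau)\le\frac{\alpha'}{\alpha}.
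\end{equation}
In particular, an equilibrium prior gives a level $\alpha$ test satisfying (\ref{eq:fast}).
\end{theorem}
\textbf{Proof:}
On $\{\tau'=n<\tau_h\}$ we have $q(X^n)\le p_h(X^n)/\alpha$. Integrating and summing over $n$ gives $Q(\tau'<\tau_h)\le P_h(\tau'<\infty)/\alpha\le\alpha'/\alpha$.
$\blacksquare$

The competitor may be a fixed-sample test. So one exact sequential test has, by every sample size $n$, at least the power of the best size $\epsilon\alpha$ test designed for that $n$, less $\epsilon$. No factor depending on $n$ or on the size of the null appears. Also, since $p_h\le\sup_\theta p_\theta$, the test never stops later than universal inference with the same numerator.

Many nonparametric nulls are neither continuous nor dominated. If randomization is allowed, the conclusion of Theorem \ref{the:fast} survives with no assumption at all. As in \cite{larsson2025}, mixtures are replaced by the elements of a polar set.

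\begin{theorem}\label{the:general}
For every family of null laws, every law $Q$ and every $\alpha\in(0,1)$, there is a randomized level $\alpha$ test $\tau$ that satisfies (\ref{eq:fast}) for every $\alpha'$ and every test $\tau'$ of level $\alpha'$.
\end{theorem}
\textbf{Proof:}
For sequences $z,\varphi$ of nonnegative functions $z_n(X^n),\varphi_n(X^n)$, $n\ge n_0$, write $\langle z,\varphi\rangle=\sum_nE_Q(z_n\varphi_n)$. Define
$$
\mathcal T=\Big\{\varphi:\ \sum_nE_\theta\varphi_n\le1\text{ for all }\theta\Big\},\qquad
\mathcal Z=\{z:\ \langle z,\varphi\rangle\le1\text{ for all }\varphi\in\mathcal T\}.
$$
Regard a sequence as one function on the disjoint union of the sample spaces of the $X^n$, where the $n$th space carries the law of $X^n$ under $Q$. This measure is equivalent to a probability measure. Modulo its null sets, $\mathcal T$ is convex and solid, meaning that it contains every nonnegative function below one of its members. It is also closed in probability: pass to an almost everywhere convergent subsequence, take the pointwise lower limit of representatives, and use Fatou's lemma under each $P_\theta$.

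The bipolar theorem of \cite{brannath1999} states that a nonempty, convex, solid set of nonnegative random variables that is closed in probability equals its bipolar. Here it says that if $\langle z,\varphi\rangle\le1$ for all $z\in\mathcal Z$, then $\varphi$ agrees $Q$-almost surely with a member of $\mathcal T$.

Describe a randomized test, up to $Q$-null sets, by its conditional probabilities $\psi_n(X^n)$ of stopping at $n$. Thus $\psi_n\ge0$ and $\sum_n\psi_n\le1$. Every such $\psi$ has a version in $\mathcal T$. In particular $E_Qz_n\le1$ for $z\in\mathcal Z$. Put $s_n=1-\sum_{i\le n}\psi_i$, and let $\mathcal K$ be the set of $\psi$ for which $\alpha s\in\mathcal Z$.

Give the $\psi$ the product of the weak-star topologies of $L^\infty(Q)$. By truncation, $\langle s,\varphi\rangle$ and $\langle z,\psi\rangle$ are suprema of continuous affine functions of $\psi$. Hence $\mathcal K$ is convex and compact, and $\langle z,\psi\rangle$ is finite, affine in each argument, and lower semicontinuous in $\psi$. Under these conditions the minimax theorem of \cite{fan1953} gives
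$$
\min_{\psi\in\mathcal K}\sup_{z\in\mathcal Z}\langle z,\psi\rangle=\sup_{z\in\mathcal Z}\min_{\psi\in\mathcal K}\langle z,\psi\rangle .
$$
Given $z\in\mathcal Z$, consider the test that stops when $z_n<\alpha$. It has $\alpha s\le z$, so it belongs to $\mathcal K$, and it has $\langle z,\psi\rangle\le\alpha$. Both sides are therefore at most $\alpha$.

Let $\psi$ attain the minimum. By the bipolar theorem it has a version with $\psi/\alpha\in\mathcal T$. Using that version, let $\tau$ be the first $n$ at which $\sum_{i\le n}\psi_i$ exceeds an independent uniform variable on $(0,1)$. Then $P_\theta(\tau<\infty)\le\sum_nE_\theta\psi_n\le\alpha$. If $\tau'$ has level $\alpha'$ and stopping probabilities $\psi'$, then $\psi'/\alpha'\in\mathcal T$, and so $Q(\tau'<\tau)=\langle s,\psi'\rangle\le\alpha'/\alpha$.
$\blacksquare$

For i.i.d.\ data, (\ref{eq:fast}) also gives a comparison with tests of the same level. We set $(\tau-\tau')_+=0$ when $\tau'=\infty$.

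\begin{corollary}\label{cor:delay}
Let the data be i.i.d.\ under each $P_\theta$ and each $Q_\vartheta$, let $Q=\int Q_\vartheta\,g(d\vartheta)$, and let $\tau$ satisfy (\ref{eq:fast}). Let $\rho_j$ be any tests of level $e^{-j}$ and let $w(\vartheta)\ge0$ be a sampling cost. Then every level $\alpha$ test $\tau'$ satisfies
$$
\int w\,E_\vartheta(\tau-\tau')_+\,dg\ \le\ \sum_{j\ge1}e^{-(j-1)/2}\Big(\int w^2E_\vartheta\rho_j^2\,dg\Big)^{1/2}.
$$
In particular, suppose some fixed-sample test has size at most $a$, and power at least $b>a$ for $g$-almost every $\vartheta$. Then there is a constant $C$, not depending on $\alpha$, with
$$
E_Q\tau\le\inf\{E_Q\tau':\ \tau'\text{ has level }\alpha\}+C .
$$
\end{corollary}
\textbf{Proof:}
After $\tau'$ stops, run $\rho_j$ on the subsequent observations, and put $\rho_0=0$. The test $\tau'+\rho_j$ has level $\alpha e^{-j}$, so $Q(\tau>\tau'+\rho_j)\le e^{-j}$. Let $j^*$ be the least $j\ge0$ with $\tau\le\tau'+\rho_j$. Then $j^*$ is almost surely finite, $Q(j^*=j)\le e^{-(j-1)}$, and $(\tau-\tau')_+\le\rho_{j^*}$. Applying the Cauchy--Schwarz inequality on each event $\{j^*=j\}$, under the joint law of $\vartheta$ and the data, gives the first claim.

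For the second we may take $0<a<b<1$. Apply the fixed-sample test to consecutive blocks. Let $\rho_j$ stop when the likelihood ratio of $\textrm{Ber}(b)$ to $\textrm{Ber}(a)$ for these decisions exceeds $e^j$. This ratio is a supermartingale under the null, so $\rho_j$ has level $e^{-j}$. Under the alternatives its logarithm is a random walk with bounded steps and drift bounded below by a positive constant. Hence $E_\vartheta\rho_j^2=O(j^2)$ uniformly, and the series converges for $w=1$.
$\blacksquare$

For a simple alternative, the fixed-sample test exists whenever the infimum is finite for some $\alpha$, since we may truncate a test of finite expected length. Thus every i.i.d.\ null is covered for which the problem is not vacuous. Sharper expansions are known for finitely many parameter values \citep{lorden1977}. For general nulls, recent results identify the leading term as $\alpha\to0$ \citep{agrawal2025,shekhar2025,degenne2026}. Those results are pointwise in the alternative, while Corollary \ref{cor:delay} concerns the chosen mixture $g$.

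We now turn to large experiments, where the plausible effects are of order $N^{-1/2}$ for a large planning size $N$. Let the observations be i.i.d.\ vectors and let the null be continuous and identifiable. Suppose an open subset of $\Theta$ is identified with an open set $H\subset\mathbb R^k$. Its laws have densities $f(x\mid0,\eta)$ belonging to a parametric model $f(x\mid\beta,\eta)$, $\beta\in\mathbb R^r$, defined on a neighborhood of $\{0\}\times H$.

Let $h_0$ be a probability density on $H$. Assume that for $h_0$-almost every $\eta$ the model is differentiable in quadratic mean at $(0,\eta)$, with scores $(s_\beta,s_\eta)$ and nonsingular information $I=I(\eta)$. Put
$$
J=I_{\eta\eta},\qquad \Sigma=(I_{\beta\beta}-I_{\beta\eta}J^{-1}I_{\eta\beta})^{-1}.
$$
Let $g$ be a prior on $\mathbb R^r$ with no atom at zero. The alternative $Q_N$ draws $\eta\sim h_0$ and $b\sim g$ independently and samples from $f(x\mid b/\sqrt N,\eta)$, or from $f(x\mid0,\eta)$ if the former is undefined.

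Finally, let $\hat\beta_n$ be an efficient estimator with variance estimate $\hat\Sigma_n/n$. By this we mean that at the same null points $\hat\Sigma_n\to\Sigma$ in probability and
$$
\sqrt n\,\hat\beta_n=\frac{\Sigma}{\sqrt n}\sum_{i\le n}(s_\beta-I_{\beta\eta}J^{-1}s_\eta)(X_i)+o_P(1).
$$
With $\phi$ the normal density, the approximate statistic of \cite{fellows2017} is
$$
\hat\Lambda_n=\frac{\int\phi(\hat\beta_n\mid b/\sqrt N,\ n^{-1}\hat\Sigma_n)\,g(db)}{\phi(\hat\beta_n\mid0,\ n^{-1}\hat\Sigma_n)} .
$$
Theorem \ref{the:exist} gives no regularity for an equilibrium prior, which might have atoms or vary on the scale $N^{-1/2}$. The next result shows that validity itself forces it to behave like $h_0$.

\begin{theorem}\label{the:large}
Let $\alpha<1/2$, and let $h_N$ be any equilibrium prior for $Q_N$. For every $t>0$, as $N\to\infty$,
$$
\max_{n_0\le n\le Nt}\bigg|\frac{p_{h_N}(X^n)}{p_{h_0}(X^n)}-1\bigg|\to0
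\qquad\text{and}\qquad
\frac{\Psi^{h_N}_{\lfloor Nt\rfloor}}{\hat\Lambda_{\lfloor Nt\rfloor}}\to1
$$
in probability, under both $P_{h_0}$ and $Q_N$. Moreover, $P_\eta(\tau_{h_N}<\infty)\to\alpha$ in $h_0$-measure.
\end{theorem}
\textbf{Proof:}
Until the last step, $\eta$ is drawn from $h_0$ and the data from $P_\eta$. Put
$$
R^N_n=\frac{p_{h_N}(X^n)}{p_{h_0}(X^n)},\qquad B^N_n=\frac{q_N(X^n)}{p_{h_0}(X^n)},
$$
so that $\Psi^{h_N}_n=B^N_n/R^N_n$. In the filtration of the data, both are nonnegative supermartingales with mean at most one.

\emph{Step 1: Local expansion.} Fix $t$ and let $n=\lfloor Nt\rfloor$. Let $U$ and $V$ be $N^{-1/2}$ times the sums of the first $n$ values of $s_\beta$ and $s_\eta$, and let $W=U-I_{\beta\eta}J^{-1}V$. For $v=(b,u)$ let $\ell(v)$ be the likelihood ratio of $(b/\sqrt N,\eta+u/\sqrt N)$ to $(0,\eta)$, and let
$$
\gamma(v)=\exp(b^TU+u^TV-tv^TIv/2).
$$
For fixed $\eta$ and bounded $v_N$, local asymptotic normality gives $\ell(v_N)-\gamma(v_N)\to0$ in probability \citep[Theorem 7.2]{vaart1998}. The variables $\ell(v_N)$ have mean at most one and their limit laws have mean one, so they are uniformly integrable. Thus for each $M$,
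\begin{equation}\label{eq:lan}
\sup_{|v|\le M}E_\eta\big[\,|\ell(v)-\gamma(v)|\,;\ |(U,V)|\le M\big]\to0 .
\end{equation}

Magnify the prior around $\eta$ by setting
$$
\Pi_N(A)=\frac{N^{k/2}\,h_N\big(H\cap(\eta+A/\sqrt N)\big)}{h_0(\eta)},\qquad
\kappa_N=\int(1+|u|)^{-k-1}\,\Pi_N(du).
$$
By Fubini's theorem, $E\,\Pi_N(A)$ is at most the Lebesgue measure of $A$. Hence $\kappa_N$ has bounded mean. We claim that
\begin{equation}\label{eq:local}
\frac{N^{k/2}\,p_{h_N}(X^n)}{h_0(\eta)\,p_\eta(X^n)}=\int\gamma(0,u)\,\Pi_N(du)+o_P(1).
\end{equation}
By Markov's inequality and dominated convergence, it suffices to prove this for fixed $\eta$, along those $N$ for which $\kappa_N$ is below a fixed constant.

The part of $h_N$ outside $H$ is negligible. Indeed, on the acceptance region of the test of $\{\eta\}$ against $\Theta\setminus H$ from Lemma \ref{lem:tests}, its contribution has mean at most $N^{k/2}e^{-cn}/h_0(\eta)$. The remaining part is $\int\ell(0,u)\,\Pi_N(du)$. If $M_N\to\infty$ slowly enough, (\ref{eq:lan}) lets us replace $\ell$ by $\gamma$ on $|u|\le M_N$. The integral of $\gamma$ over $|u|>M_N$ is $o_P(1)$, because $V$ is tight and $\kappa_N$ is bounded.

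For the corresponding integral of $\ell$ we use Lemma 10.3 of \cite{vaart1998}. Its assumptions are quadratic mean differentiability, nonsingular information and the consistent tests supplied by Lemma \ref{lem:tests}. It gives tests whose size at $\eta$ tends to zero, and whose type II error at $\eta+u/\sqrt N$ is at most $e^{-c\min(|u|^2,N)}$ for all $|u|>M_N$ and large $N$. On their acceptance region the integral has mean at most
$$
\int_{|u|>M_N}e^{-c|u|^2}\,\Pi_N(du)+\frac{N^{k/2}e^{-cN}}{h_0(\eta)}\to0 .
$$
This proves (\ref{eq:local}).

The same formula holds with $h_0$ in place of $h_N$. In that case the magnified prior tends to Lebesgue measure in total variation on bounded sets, whenever $\eta$ is a Lebesgue point of $h_0$. Dividing the two formulas gives
\begin{equation}\label{eq:R}
R^N_n=\int\phi\big(u\mid(tJ)^{-1}V,\ (tJ)^{-1}\big)\,\Pi_N(du)+o_P(1).
\end{equation}
Next restrict the integral defining $q_N$ to $|v|\le M$, apply (\ref{eq:lan}), and let $M\to\infty$. Integrating out $u$ gives
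$$
B^N_n\ge\int\exp(b^TW-tb^T\Sigma^{-1}b/2)\,g(db)-o_P(1).
$$
The limit law of the integral has mean one, while $EB^N_n\le1$. The two sides therefore differ by $o_P(1)$. By efficiency, the integral also differs from $\hat\Lambda_n$ by $o_P(1)$.

\emph{Step 2: The limit.} The random measures $\Pi_N$ are tight in the vague topology, and they depend only on $\eta$. Given $\eta$, the processes $W$ and $V$, now indexed by $t$, converge in finite-dimensional distributions to independent Brownian motions with covariances $\Sigma^{-1}$ and $J$. So any subsequence has a further subsequence along which $(I,\Pi_N,W,V)$ converges jointly. In the limit, $W$ and $V$ are such Brownian motions conditionally on $(I,\Pi)$.

By (\ref{eq:R}) and the bound on $\kappa_N$, the finite-dimensional limits of $R^N_{\lfloor Nt\rfloor}$ and $B^N_{\lfloor Nt\rfloor}$ are
$$
R_t=\int\phi\big(u\mid(tJ)^{-1}V_t,(tJ)^{-1}\big)\,\Pi(du),\qquad
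\Lambda_t=\int e^{\,b^TW_t-tb^T\Sigma^{-1}b/2}\,g(db).
$$
Given $I$, these processes are independent. The process $\Lambda$ is a positive continuous martingale with $\Lambda_0=1$, and $\Lambda_t\to0$ because $g$ has no atom at zero. The process $R$ is continuous for $t>0$, since $\int(1+|u|)^{-k-1}\Pi(du)<\infty$ almost surely.

Also, $R$ is a supermartingale in the filtration generated by $I$ and its own past. To see this, note that $\eta$ is almost surely a function of the infinite data sequence, by identifiability. By martingale convergence $I$ has an estimator that is consistent under the joint law. Write the supermartingale inequality for $\min(R^N_n,M)$ against nonnegative bounded continuous functions of this estimator and of earlier values of $R^N$. Then let $N\to\infty$ and $M\to\infty$.

It follows that $R_0=\lim_{t\downarrow0}R_t$ exists, with $ER_0\le1$. By conditional independence, $\Lambda$ is a martingale and $\Lambda R$ is a supermartingale in the right-continuous filtration $(\mathcal G_t)$ generated by $I$, $R$ and $W$. Let
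$$
\sigma=\inf\{t>0:\ \alpha\Lambda_t>R_t\}.
$$
The portmanteau theorem on finite sets of times, together with continuity of the paths, gives
\begin{equation}\label{eq:size}
P(\sigma<\infty)\le\liminf_N P_{h_0}(\tau_{h_N}<\infty)\le\alpha .
\end{equation}

\emph{Step 3: $R$ is identically one.} The process $Y_t=\alpha\Lambda_t(2-R_t)$ is a submartingale with $EY_0\ge\alpha$. Before $\sigma$ we have $\alpha\Lambda_t\le R_t$, which implies $Y_t\le1$. If $0<\sigma<\infty$ then $Y_\sigma=1-(1-R_\sigma)^2$. If $\sigma=0$ then $Y_\sigma\le2\alpha<1$. If $\sigma=\infty$ then $\limsup_t Y_t\le0$. Optional stopping and Fatou's lemma give
$$
\alpha\le2\alpha P(\sigma=0)+E\big[1-(1-R_\sigma)^2;\ 0<\sigma<\infty\big].
$$
Comparing with (\ref{eq:size}), we find that $P(\sigma=0)=0$ and $P(\sigma<\infty)=\alpha$, and that $R_\sigma=1$ and $\Lambda_\sigma=1/\alpha$ on $\{\sigma<\infty\}$.

Now $\Lambda_{\sigma\wedge t}$ and $(\Lambda R)_{\sigma\wedge t}$ are nonnegative supermartingales with mean at most one. Both dominate $P(\sigma<\infty\mid\mathcal G_t)/\alpha$, which has mean one. So both equal it, and $R_{\sigma\wedge t}=1$. On the event $\{\sup_s\Lambda_s<1/\alpha\}$ we have $\sigma=\infty$, and hence $R_t=1$. This event has conditional probability at least $1-\alpha$ given $(I,R)$. Therefore $R_t=1$ almost surely.

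\emph{Step 4: Conclusion.} Since the subsequence was arbitrary, $R^N_{\lfloor Nt\rfloor}\to1$ in probability. Its mean is at most one, so the convergence holds in $L^1$. By Doob's inequality, $E(R^N_{\lfloor Nt\rfloor}\mid X^n)\to1$ in probability uniformly over $n\le Nt$. The difference between $R^N_n$ and this martingale is a nonnegative supermartingale with mean tending to zero, so it too is uniformly negligible.

This proves the first limit under $P_{h_0}$, and Step 1 gives the second. The likelihood ratio $B^N_{\lfloor Nt\rfloor}$ has a limit law with mean one. By Le Cam's first lemma, $Q_N$ is contiguous to $P_{h_0}$ on $\lfloor Nt\rfloor$ observations, so both limits hold under $Q_N$. Finally, (\ref{eq:size}) and Step 3 show that the $h_0$-average of $P_\eta(\tau_{h_N}<\infty)$ tends to $\alpha$. Each of these probabilities is at most $\alpha$, which gives the last claim.
$\blacksquare$

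So exactness has no asymptotic cost. By contrast, (\ref{eq:local}) shows that the universal inference statistic with numerator $q_N$ is $O_P(N^{-k/2})$ at the same sample sizes. Note also that differentiability is needed only at almost every point of $H$, while the test is valid on all of $\Theta$, including boundary points where normal approximations fail.

\section{Calibration by Simulation}

Theorem \ref{the:exist} does not say how to find the prior. If the prior may be drawn at random before the experiment begins, no fixed point is needed. We use multiplicative weights \citep{freund1999}. A similar iteration is used by \cite{elliott2015} to approximate least favorable distributions in fixed samples.

Take a finite null $\theta_1,\ldots,\theta_G$ and a largest sample size $n_{\max}$, and let $a_j(h)=P_{\theta_j}(\tau_h\le n_{\max})$. Fix $\epsilon>0$ and start with weights $w_j=1$. In round $l=1,\ldots,L$, let $h_l$ be proportional to the current weights. Simulate one experiment under each $\theta_j$, and multiply $w_j$ by $1+\epsilon$ if $\tau_{h_l}$ rejects by time $n_{\max}$.

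\begin{theorem}\label{the:sim}
Let $\delta\in(0,1)$ and $L\ge2\log(2G/\delta)/(\alpha\epsilon^2)$. With probability at least $1-\delta$ over the simulation,
$$
\max_j\frac1L\sum_{l=1}^La_j(h_l)\le(1+\epsilon)^2\alpha .
$$
\end{theorem}
\textbf{Proof:}
By (\ref{eq:avg}), each round multiplies $\sum_jw_j$ by at most $1+\epsilon\alpha$ in conditional mean. The final weights therefore satisfy $E\sum_jw_j\le Ge^{\epsilon\alpha L}$. Round $l$ multiplies $1/w_j$ by $1-\epsilon a_j(h_l)/(1+\epsilon)$ in conditional mean, so
$$
D_j=w_j^{-1}\exp\Big(\frac{\epsilon}{1+\epsilon}\sum_la_j(h_l)\Big)
$$
has mean at most one. By Markov's inequality, with probability at least $1-\delta$ we have $\sum_jw_j\le(2G/\delta)e^{\epsilon\alpha L}$ and $D_j\le2G/\delta$ for all $j$. On this event
$$
\frac{\epsilon}{1+\epsilon}\sum_la_j(h_l)\le\epsilon\alpha L+2\log(2G/\delta)\le\epsilon(1+\epsilon)\alpha L .
$$
$\blacksquare$

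The analyst draws $l$ uniformly and runs $\tau_{h_l}$ up to time $n_{\max}$. The displayed average is the type I error of this randomized test. Theorem \ref{the:fast} holds whichever prior is drawn. For a continuous null, take a grid such that every law of $X^{n_{\max}}$ is within $\epsilon\alpha$ of a grid law in total variation. Such a grid exists when $\Theta$ is compact, and it adds at most $\epsilon\alpha$ to the error. Both losses can be absorbed by starting from a slightly smaller $\alpha$.

\section{Applications to Web Experiments}

\subsection{Conversion Rates in $m$ Arms}

Suppose arm $j$ has received $n_j$ users and $S_j$ conversions, and let $S=\sum_jS_j$. For the null of a common rate $\theta\in[0,1]$,
$$
\Psi^h_n=\frac{\int\prod_j\pi_j^{S_j}(1-\pi_j)^{n_j-S_j}\,g(d\pi)}{\int\theta^S(1-\theta)^{n-S}\,h(d\theta)},
$$
since the allocation probabilities cancel. Theorem \ref{the:exist} applies to any prior $g$ and any allocation rule specified in advance, including response-adaptive rules. The guarantee holds however rare conversions are. Nulls that fix risk ratios, odds ratios or differences at other values are covered in the same way, by taking their closures in $[0,1]^m$.

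With constant positive allocation probabilities, Theorem \ref{the:large} applies to the null of equal rates with $H=(0,1)$. The risk ratio, odds ratio and difference tests of \cite{fellows2017}, with effect priors on the scale $N^{-1/2}$, are therefore each asymptotically equivalent to an exact test.

\subsection{Means with Unequal Variances}

Let users arrive in blocks containing one user for each arm, with independent outcomes $N(\mu_j,\sigma_j^2)$. The null is $\mu_1=\cdots=\mu_m=\mu$, with all variances unknown. The location-scale group does not act transitively on this null, so a right Haar prior does not remove the nuisance parameters. After $n\ge2$ blocks the likelihood is proportional to
$$
\prod_j\sigma_j^{-n}\exp\Big(-\frac{v_j+n(\bar x_j-\mu)^2}{2\sigma_j^2}\Big),
$$
where the within-arm sums of squares $v_j$ are almost surely positive. The $j$th factor is bounded. It tends to zero as $\sigma_j\to0$ or $\infty$, uniformly in $\mu$, and as $|\mu|\to\infty$, uniformly in $\sigma_j$.

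The null is thus continuous with $n_0=2$. Theorem \ref{the:exist} gives a proper prior for which the Bayes factor is an exact sequential Behrens--Fisher test. By Theorem \ref{the:large}, it agrees in large experiments with the mSPRT based on the mean differences and their unpooled standard errors.

\subsection{Area Under the Curve}

For two arms with outcomes $X$ and $X'$, consider the null that
$$
\textrm{AUC}=P(X<X')+\tfrac12P(X=X')
$$
equals $1/2$, with the two distributions otherwise unrestricted \citep{brunner2000}. Allocate users at random with fixed positive probabilities. For an ordinal outcome with finitely many levels, this null is a closed subset of a product of simplices. It is in general not convex, but Theorem \ref{the:exist} applies.

To apply Theorem \ref{the:large}, start from interior distributions and tilt the second one by the factor $e^{sx}$ at level $x$. The AUC has positive derivative in $s$ and passes through $1/2$ exactly once. We may therefore take $\beta=\textrm{AUC}-1/2$, and let $\eta$ consist of the first distribution together with the second modulo tilting. The Mann--Whitney statistic is the maximum likelihood estimator of the AUC, so its normal mSPRT is asymptotically equivalent to the exact test.

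For arbitrary real outcomes the null is not dominated, and we use Theorem \ref{the:general}. If $g$ is supported on alternatives with $|\textrm{AUC}-1/2|\ge\delta>0$, Hoeffding's inequality on disjoint pairs supplies the fixed-sample test required by Corollary \ref{cor:delay}. The expected sample size is then within an additive constant of the optimum at every level.

\section{Discussion}

Rejecting when a Bayes factor exceeds $1/\alpha$ is a valid frequentist procedure for any continuous composite null, provided the null prior is suitably chosen. The analyst remains free to choose the alternative. Averaged over that alternative, the test is nearly as fast as any valid competitor. In large regular experiments it reduces to the familiar calculation from an estimate and its standard error.

The prior depends on the level, the alternative and the allocation rule, so these must be fixed in advance. For general nonparametric nulls we have shown existence but given no algorithm, and the method of Section 4 is practical only when the null can be covered by a manageable grid. Whether a nonrandom equilibrium prior can be computed efficiently remains open.

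\end{document}
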